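# The Optimal Cost of Offline Policy Gradients in Confounded POMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much work is needed to estimate the gradient of a history-dependent policy from offline data in a confounded partially observable Markov decision process (POMDP) with continuous observations. Work is counted in evaluations of the policy, on any histories the learner chooses. We assume finitely many hidden states and strong one-step proxies, but no model for the emissions. Let $T$ be the horizon and $N\ge\mathrm{poly}(T)$ the sample size, and let the behavior probabilities vary across hidden states by a factor of at most $1+\delta$. The optimal number of evaluations is
$$\exp\Big\{\Theta\Big(\sqrt T+\frac{T}{\log N}+\delta^2T\Big)\Big\}.$$
We first construct an estimator that attains this rate by splicing logged trajectories. We then prove a matching lower bound for all adaptive learners, with five hidden states and two actions. The same rate governs policy optimization.

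## 1 Introduction

Policy gradient methods suit partially observed problems because they can train a policy that reads the whole history. Hong, Qi and Xu (2023) developed such a method for offline data logged by an agent who sees the hidden state. Their estimator evaluates the policy $NT$ times, and their error bound is polynomial in its stated parameters. One of these parameters, $C_{\pi^b}$, measures the coverage of entire histories. It equals $2^{(T+1)/2}$ for a deterministic target policy and a uniform behavior policy on two actions. The authors ask whether their bound is optimal and whether more efficient algorithms exist. In this paper, we study how much of the exponential cost can be removed when the proxies are strong at every step.

The question is difficult because a learner need not evaluate the policy only on logged histories. It can join pieces of different trajectories, and choose each piece after seeing how the policy responds to the earlier ones. A lower bound must cover all such strategies. An algorithm faces two other obstacles. It cannot see whether the hidden states agree where two pieces meet, and confounding biases the hidden states inside each piece.

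**Our main contribution.** We show that the logarithm of the optimal number of policy evaluations is, up to constant factors,
$$T/\ell^*,\qquad \ell^*=\min\{\sqrt T,\ \log N,\ \delta^{-2}\}.$$
Here $\ell^*$ is the length of the longest useful piece of a logged trajectory. Every joint multiplies the cost by a constant, which favors long pieces. However, finding a piece of length $\ell$ that follows the target policy takes $e^{\Theta(\ell)}$ trajectories and $e^{\Theta(\ell)}$ evaluations. Beyond length $\delta^{-2}$, the confounding inside a piece costs more than a joint.

| Sample size | Confounding | Optimal number of evaluations |
|---|---|---|
| $N\ge e^{\sqrt T}$ | $\delta\le T^{-1/4}$ | $\exp\Theta(\sqrt T)$ |
| $N\ge e^{\sqrt T}$ | $\delta\ge T^{-1/4}$ | $\exp\Theta(\delta^2T)$ |
| a large polynomial in $T$ | $\delta\le(\log T)^{-1/2}$ | $\exp\Theta(T/\log T)$ |
| a large polynomial, or more | a positive constant | $\exp\Theta(T)$ |

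Thus the exponential cost can be beaten exactly when $\delta\to0$. Polynomial cost is impossible, even with unlimited data and no confounding.

## 2 Related work

**Confounded POMDPs.** Tennenholtz et al. (2020) identify policy values under rank conditions on neighboring observations. Bennett and Kallus (2021) and Shi et al. (2022) develop bridge function estimators. For history-dependent policies, the bounds of Hong et al. (2023, 2024) involve the coverage of histories. The tabular error bound of Kuang et al. (2025) has order $T(|\mathcal O||\mathcal A|)^{T/2}/\sqrt N$. Our upper bound involves neither history coverage nor the size of the observation space.

**Lower bounds.** The closest work is Zhang and Jiang (2025), which treats unconfounded data. They prove an exponential lower bound for learners that evaluate the policy only on logged histories. One rollout solves their example once that restriction is lifted. They also prove a polynomial sample bound when a realizable model class is supplied. We settle the case in which evaluations are unrestricted and no model class is given. Jajoo (2026) and Luo et al. (2026) prove exponential sample lower bounds of a different kind, which rely on history-dependent behavior policies.

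**Techniques.** Artificial trajectories and rejection sampling from logs appear in Fonteneau et al. (2013) and Mandel et al. (2016). Lemma 2 below is the standard three-view argument (Anandkumar et al., 2012), and Lemma 3 is the Poisson representation of Li and El Gamal (2018). Our calibration step draws on balancing weights (Zubizarreta, 2015) and dense model theorems (Reingold et al., 2008). The lower bound hides states behind random names, as in Shoup (1997). Its test for confounding uses the coding method of Besag (1974).

## 3 Preliminaries and notations

The state space $\mathcal S$ has $m$ elements, the action space $\mathcal A$ is finite, and the observation space $\mathcal O$ is standard Borel. Let $T\ge2$. An offline trajectory starts with $S_1\sim\nu_1$ and a baseline observation $O_0\sim\mathcal E_0(\cdot\mid S_1)$. For $t=1,\dots,T$,
$$O_t\sim\mathcal E_t(\cdot\mid S_t),\qquad A_t\sim\pi^b_t(\cdot\mid S_t),\qquad S_{t+1}\sim P_t(\cdot\mid S_t,A_t).$$
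The reward $R_t\in[-1,1]$ is drawn given $(S_t,A_t)$ and has mean $r_t(S_t,A_t)$. A terminal observation $O_{T+1}\sim\mathcal E_{T+1}(\cdot\mid S_{T+1})$ is also recorded. Each draw uses fresh randomness. The dataset $\mathcal D$ consists of $N$ independent trajectories with the states removed.

The learner knows a discretization $\phi:\mathcal O\to\{0,\dots,m-1\}$. Put $W_t=\phi(O_t)$, and write $\mathbb P$ for the offline law.

**Assumption 1 (Strong proxies).** For all $t\le T$ and $a\in\mathcal A$, the matrices
$$M_t^a(w,z)=\mathbb P(W_t=w,A_t=a,W_{t-1}=z),\qquad \bar M_t^a(w',w)=\mathbb P(W_{t+1}=w',A_t=a,W_t=w)$$
are invertible. The entries of their inverses are at most $\kappa$ in absolute value.

**Assumption 2 (Confounding strength).** For some $\delta\in[0,1]$ and all $t,a,s,s'$, we have $\pi_t^b(a\mid s)\le(1+\delta)\pi^b_t(a\mid s')$.

Assumption 1 is a quantitative rank condition of the type used by Tennenholtz et al. (2020). It leaves the law of $O_t$ given $(S_t,W_t)$ arbitrary. Assumption 2 is a sensitivity bound in the style of Rosenbaum (2002). The unconfounded case is $\delta=0$.

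Let $H_t=(O_1,A_1,\dots,O_t,A_t)$. A policy class consists of kernels $\pi_{\theta,t}(a\mid o_t,h_{t-1})$ that are continuously differentiable in $\theta\in[-1,1]$ and satisfy $|\partial_\theta\pi_{\theta,t}|\le\pi_{\theta,t}$. The gradient for a vector parameter can be estimated one coordinate at a time. The value is $\mathcal V(\pi_\theta)=\mathbb E^{\pi_\theta}\sum_tR_t$, and the likelihood ratio formula gives
$$\partial_\theta\mathcal V(\pi_\theta)=\mathbb E^{\pi_\theta}\sum_{t=1}^Tr_t(S_t,A_t)\Sigma(H_t),\qquad \Sigma(h_t)=\sum_{j\le t}\partial_\theta\log\pi_{\theta,j}(a_j\mid o_j,h_{j-1}).\tag{1}$$
The score of an action with probability zero is set to zero, so $|\Sigma|\le T$.

A *query* specifies any $(\theta,t,o_t,h_{t-1})$ and returns $\pi_{\theta,t}(\cdot\mid o_t,h_{t-1})$ and its derivative. A learner knows $T,m,\kappa,\delta$ and $\phi$. It sees $\mathcal D$, makes adaptive randomized queries, and may do any other computation for free. We consider two tasks.

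- *Gradient estimation:* given $\theta$, estimate $\partial_\theta\mathcal V(\pi_\theta)$ within $1/10$.
- *Optimization:* return $\hat\theta$ with $\max_\theta\mathcal V(\pi_\theta)-\mathcal V(\pi_{\hat\theta})\le1/10$.

For either task, $Q^*(T,N,\delta)$ is the least query budget with which some learner succeeds with probability at least $2/3$, for every policy class and every POMDP satisfying Assumptions 1 and 2. With a simulator of the POMDP, polynomially many queries would suffice.

**Notations.** The positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $m,|\mathcal A|$ and $\kappa$. They may change from line to line.

## 4 Identification from neighboring observations

Let $d_t$ be the offline law of $S_t$, and define
$$E_t(w,s)=\mathbb P(W_t=w\mid S_t=s),\qquad F_t(s,z)=\mathbb P(S_t=s,W_{t-1}=z),$$
$$D_t^a=\mathrm{diag}\,\pi_t^b(a\mid\cdot),\qquad P_t^a(s',s)=P_t(s'\mid s,a),\qquad K_t^a=E_{t+1}P_t^a.$$
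Conditional independence gives
$$M_t^a=E_tD_t^aF_t,\qquad \bar M_t^a=K_t^aD_t^a\,\mathrm{diag}(d_t)E_t^\top.\tag{2}$$
Every factor has entries in $[0,1]$, and both products have determinant bounded away from zero. Hence every factor has determinant at least $c$ in absolute value and an inverse bounded by $C$. In particular, $d_t(s)\ge c$ and $\pi_t^b(a\mid s)\ge c$.

Put $\Gamma_t=F_t^{-1}$. Since $O_t$ and $W_{t-1}$ are independent given $S_t$, every bounded $g$ satisfies
$$\int g(o)\,\mathcal E_t(do\mid s)=\mathbb E[\Gamma_t(W_{t-1},s)g(O_t)].\tag{3}$$
This identifies the emissions. The weights are signed, however, so (3) does not tell us how to sample from them.

The next observation provides a substitute for the unobserved inverse propensity.

**Lemma 1 (Forward weights).** *Let $q_t(a,w')=\sum_w\mathbb P(W_t=w)(\bar M_t^a)^{-1}(w,w')$. Then $|q_t|\le\kappa$, and for all $s,a,w'$,*
$$\sum_{w}K_t^a(w,s)\,\pi_t^b(a\mid s)q_t(a,w)=1,\qquad |\pi_t^b(a\mid s)q_t(a,w')-1|\le\kappa\delta.$$

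The products of $\pi_t^b(A_t\mid S_t)q_t(A_t,W_{t+1})$ therefore form a martingale under every target policy. This is why confounding costs $\delta^2$ per step rather than $\delta$.

**Lemma 2 (Finite parameters).** *Let $\eta\in(0,1)$. From $C\eta^{-2}\log(2T)$ trajectories one can compute $\hat\nu_1$, $(\hat P_t)_{t<T}$ and $(\hat r_t,\hat\Gamma_t,\hat q_t)_{t\le T}$ such that, with probability at least $0.9$, all entries have error at most $\eta$ after the states at each stage are relabeled. The estimates $\hat\nu_1$ and $\hat P_t(\cdot\mid s,a)$ are probability vectors, and $|\hat r_t|\le1$.*

Both lemmas are proved in Appendix A.

## 5 Policy gradient estimation

Fix $\theta$ and write $\pi=\pi_\theta$. The estimator has a block length $\ell\le\min\{T,\delta^{-2}\}$ and a tolerance $\eta\le1/(4T)$. If $\kappa\delta>1/4$, we set $\ell=1$. We first build lists of histories that are likely to contain an on-policy history. We then use the lists to fit a simulator.

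**Splicing.** Divide the stages into $B=\lceil T/\ell\rceil$ consecutive blocks of length at most $\ell$. Let $C_1$ be the constant chosen in Appendix B.1. Give each block its own ordered batch of $n_0=\lceil C_1(\kappa+1)^\ell T/\eta\rceil$ trajectories. Attach an independent uniform mark $U\in[0,1]$ to each trajectory.

Let $h$ be a history ending just before the block $[u,v]$. A trajectory in that block's batch is *accepted for $h$* if
$$U\le(\kappa+1)^{-\ell}\prod_{t=u}^v\pi_t\big(A_t\mid O_t,(h,O_u,A_u,\dots,O_{t-1},A_{t-1})\big)\prod_{t=u}^{v-1}\hat q_t(A_t,W_{t+1}).\tag{4}$$
The $j$-th child of $h$ appends $(O_t,A_t)_{t=u}^v$ from the $j$-th accepted trajectory, if there is one. Start from the empty history. The list $\mathcal L$ consists of all complete histories reached through child numbers $j_1,\dots,j_B$ with
$$j_1j_2\cdots j_B\le X:=2C_1^B/\eta.$$

**Proposition 1 (Lists).** *The list has at most $C^{T/\ell}\eta^{-2}$ elements. Building it takes at most $C^\ell T^2/\eta$ trajectories and $C^{\ell+T/\ell}T^2\eta^{-3}$ queries. If the $\hat q_t$ are fixed and have error at most $\eta$, then every measurable set $\mathcal B$ of histories satisfies*
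$$\Pr(\mathcal L\cap\mathcal B\ne\emptyset)\ge\mathbb P^\pi(H_T\in\mathcal B)-\eta.$$

**Calibration.** We fit probability kernels $\hat{\mathcal E}_t$ backward in time. Put $\hat V_{T+1}=0$ and
$$g_t(h,s,o)=\sum_a\pi_t(a\mid o,h)\Big\{\frac{\hat r_t(s,a)\Sigma(h,o,a)}{T^2}+\sum_{s'}\hat P_t(s'\mid s,a)\hat V_{t+1}\big((h,o,a),s'\big)\Big\},$$
$$\hat V_t(h,s)=\int g_t(h,s,o)\,\hat{\mathcal E}_t(do\mid s).$$
The sum over $s'$ is absent when $t=T$. The function $g_t$ involves only the emissions fitted at later stages. One rollout of the fitted model estimates $g_t(h,s,o)$ without bias, returns a number in $[-1,1]$, and uses at most $T$ queries.

**Algorithm 1.** Set $n_1=\lceil\eta^{-4}\rceil$ and $n_2=\lceil\eta^{-6}\rceil$. Use fresh trajectories in every step.

1. Compute the estimates of Lemma 2.
2. For $t=T,\dots,1$:
   - Build $n_2$ independent lists. Let $\mathcal L_t$ be the set of prefixes of length $t-1$ of their members.
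   - Take $n_1$ more trajectories, indexed by $i$. For all $h\in\mathcal L_t$, $s$ and $i$, average $n_1$ rollouts to get an estimate $\tilde g_t(h,s,O_t^i)$.
   - For each $s$, choose a probability vector $\alpha$ minimizing
   $$\max_{h\in\mathcal L_t}\Big|\sum_i\Big(\alpha_i-\frac{\hat\Gamma_t(W^i_{t-1},s)}{n_1}\Big)\tilde g_t(h,s,O_t^i)\Big|.\tag{5}$$
   Let $\hat{\mathcal E}_t(\cdot\mid s)$ put mass $\alpha_i$ on $O_t^i$.
3. Return $T^2$ times the average of $n_1$ rollouts started from $\hat\nu_1$.

Problem (5) is a linear program. It replaces the signed weights in (3) with probabilities that have the same effect on every listed history. The learner never has to decide which member of a list is the on-policy one.

## 6 Theoretical results

### 6.1 Upper bound

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Let $\epsilon\in(0,1)$, and let $\ell$ be an integer with $1\le\ell\le\min\{T,\delta^{-2}\}$. Run Algorithm 1 with $\eta=c_0\epsilon/T^3$, where $c_0$ is a sufficiently small constant. It uses at most*
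$$C^\ell(T/\epsilon)^C\ \text{trajectories}\qquad\text{and}\qquad C^{\ell+T/\ell}(T/\epsilon)^C\ \text{queries},$$
*and it estimates $\partial_\theta\mathcal V(\pi_\theta)$ within $\epsilon$ with probability at least $2/3$. With $\Sigma$ replaced by $1$, the same holds for $\mathcal V(\pi_\theta)$.*

The proof is in Appendix B. For $\delta\le T^{-1/4}$ and fixed $\epsilon$, the choice $\ell=\lfloor\sqrt T\rfloor$ makes both costs $e^{O(\sqrt T)}$, although $C_{\pi^b}$ may be $2^{\Omega(T)}$.

### 6.2 Lower bound

**Theorem 2.** *Let $m=5$, $|\mathcal A|=2$, $\mathcal O=[0,5)$ and $\phi(o)=\lfloor o\rfloor$. There are absolute constants $\kappa_0,T_0,c>0$ such that, for $\kappa\ge\kappa_0$, $N\ge T\ge T_0$ and $\delta\in[0,1]$, both tasks satisfy*
$$\log Q^*(T,N,\delta)\ge c\Big(\sqrt T+\frac T{\log N}+\delta^2T\Big).$$
*This remains true if the learner is told the initial law, transitions, rewards and behavior policy. The hard POMDPs also satisfy the conditional independence, bridge existence and completeness conditions of Hong et al. (2023, Assumptions 1–3).*

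The proof is in Appendix C. Each observation carries a name for its hidden state, which the policy can read and the learner cannot. The policy depends on $\theta$ only after histories whose hidden states look on-policy. Every joint has a constant chance of creating a forbidden transition. A history with few joints retains the bias of the behavior policy, which the target policy detects.

In particular, any estimator that makes $N\cdot\mathrm{poly}(T)$ queries needs $N\ge\exp\{c(\sqrt T+\delta^2T)\}$ trajectories on this class for large $T$. This covers the estimator of Hong et al. (2023) with any function classes fixed in advance.

### 6.3 The optimal rate

**Theorem 3.** *In the setting of Theorem 2, fix $\kappa\ge\kappa_0$. For all $T\ge T_0$, $N\ge T^C$ and $\delta\in[0,1]$, both gradient estimation and optimization satisfy*
$$c\Big(\sqrt T+\frac T{\log N}+\delta^2T\Big)\le\log Q^*(T,N,\delta)\le C\Big(\sqrt T+\frac T{\log N}+\delta^2T\Big).$$
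*The upper bound holds for every fixed $m$, $\mathcal A$ and $\kappa$, and for every observation space.*

The proof is in Appendix D.

## 7 Discussion and limitations

Strong proxies identify the policy gradient at every level of confounding considered here. Confounding nevertheless raises the cost of computing it, from $\exp\Theta(\sqrt T)$ to $\exp\Theta(T)$, and the increase begins at $\delta\asymp T^{-1/4}$.

Our bounds match up to constant factors in the exponent, and we have not optimized the polynomial factors. The upper bound requires finitely many hidden states. The lower bound treats the policy as a black box and uses emissions that become rougher as $N$ grows. It does not exclude faster methods for smooth emissions, a supplied model class, or policies with known structure.

# Appendix

## A Proofs for identification

### A.1 Proof of Lemma 1

The bound $|q_t|\le\kappa$ follows from Assumption 1. Fix $t,a$ and suppress them. By (2), $\bar M=KZ$, where $Z(s,w)=\mathbb P(S_t=s,A_t=a,W_t=w)$.

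Let $u(s)=1/\pi^b(a\mid s)$. Then $u^\top Z$ is the law of $W_t$, so $q^\top=u^\top Z\bar M^{-1}=u^\top K^{-1}$. Multiplying by $K$ proves the identity.

The columns of $K^{-1}$ sum to one, because those of $K$ do. Since $K^{-1}=Z\bar M^{-1}$ and $Z$ has total mass at most one, we also have $\sum_{s'}|K^{-1}(s',w')|\le\kappa$. By Assumption 2,
$$|\pi^b(a\mid s)q(w')-1|=\Big|\sum_{s'}\Big(\frac{\pi^b(a\mid s)}{\pi^b(a\mid s')}-1\Big)K^{-1}(s',w')\Big|\le\kappa\delta.\qquad\square$$

### A.2 Proof of Lemma 2

Let $\eta'=c\eta$ for a small $c$. Define $\rho_t^a(w)=\mathbb E[R_t1\{A_t=a,W_t=w\}]$ and
$$Y^a_{t,w}(w',z)=\mathbb P(W_{t+1}=w',W_t=w,A_t=a,W_{t-1}=z).$$
By Hoeffding's inequality, the empirical versions of $M,\bar M,\rho$ and $Y$ all have entrywise error at most $\eta'$, with probability at least $0.9$. We work on this event.

Fix $t$ and one action, and suppress them. We have $Y_w=K\,\mathrm{diag}(E(w,\cdot))\,G$ with $G=DF$. Choose a triple $(\tilde K,\tilde E,\tilde G)$ that fits every empirical $Y_w$ within $\eta'$. Require that its entries lie in $[0,1]$, that the columns of $\tilde E$ sum to one, and that its determinants obey the lower bounds following (2). The true triple is feasible.

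The matrices $Y_w(\sum_{w'}Y_{w'})^{-1}=K\,\mathrm{diag}(E(w,\cdot))K^{-1}$ differ from their fitted counterparts by $O(\eta')$. With $\Omega=\tilde K^{-1}K$, this gives
$$|\Omega(i,j)|\,|E(w,j)-\tilde E(w,i)|=O(\eta')\qquad\text{for all }i,j,w.$$
The entries of $\Omega$ are bounded and $|\det\Omega|\ge c$. Expanding the determinant yields a permutation $\tau$ with $|\Omega(\tau(j),j)|\ge c$ for all $j$. Hence $\tilde E$ estimates $E_t$ within $O(\eta')$ after relabeling.

Put $p_t^a=E_t^{-1}M_t^a\mathbf1$, the vector of probabilities $\mathbb P(S_t=s,A_t=a)$. Then
$$F_t=E_t^{-1}\sum_aM_t^a,\qquad \nu_1=F_1\mathbf1,\qquad r_t(\cdot,a)=\mathrm{diag}(p_t^a)^{-1}E_t^{-1}\rho_t^a,$$
$$P_t^a=E_{t+1}^{-1}\bar M_t^aE_t^{-\top}\mathrm{diag}(p_t^a)^{-1}.$$
Every matrix inverted here, or in the definitions of $\Gamma_t$ and $q_t$, has a bounded inverse. The plug-in estimates therefore have error $O(\eta')$. Projecting onto the simplex or onto $[-1,1]$ preserves this order. $\square$

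## B Proofs for the upper bound

**Lemma 3 (Poisson representation).** *Let $Y_1,Y_2,\dots$ be i.i.d. with law $\lambda$, and let $\mu=\varrho\lambda$ be a probability measure. Using independent auxiliary randomness, one can select an index $J$ with $Y_J\sim\mu$ and $\mathbb EJ\le1+\int\varrho\,d\mu$.*

*Proof.* Let $\tau_1<\tau_2<\cdots$ be an independent Poisson process of rate one, and let $J$ minimize $\tau_j/\varrho(Y_j)$. A point $(\tau,y)$ with $\varrho(y)>0$ wins when the region $\{(\tau',y'):\tau'<\tau\varrho(y')/\varrho(y)\}$ contains no point. This region has intensity $\tau/\varrho(y)$.

Thus $(\tau_J,Y_J)$ has law $e^{-\tau/\varrho(y)}d\tau\,\lambda(dy)$. It follows that $Y_J\sim\mu$ and $\mathbb E\tau_J=\int\varrho\,d\mu$. Given the winner, the other points form a Poisson process outside the empty region. Hence $\mathbb E[J-1\mid\tau_J,Y_J]\le\tau_J$. $\square$

### B.1 Proof of Proposition 1

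**Size.** At any depth, the number of retained histories is at most
$$X^2\Big(\sum_{j\ge1}j^{-2}\Big)^B\le2^BX^2.$$
Finding the children of one history takes at most $n_0\ell$ queries. Since $B\le2T/\ell$, the three size bounds follow.

**One block.** For the analysis, extend every batch to an infinite i.i.d. sequence, with its hidden states. Fix a block $[u,v]$ and a preceding history $h$. Let $\mu_s$ be the law of the segment $(S_t,O_t,A_t)_{t=u}^v$ when $\pi$ is run from history $h$ and state $S_u=s$. For $u\le t<v$, put
$$L_t=\pi_t^b(A_t\mid S_t)\hat q_t(A_t,W_{t+1}),\qquad L=\prod_{t=u}^{v-1}L_t.$$

If $\ell=1$, then $L=1$. Otherwise $\kappa\delta\le1/4$, and Lemma 1 gives $|L_t-1|\le\kappa\delta+\eta\le1/2$. In particular $0<\hat q_t\le\kappa+1$, so the right side of (4) is a probability.

Under $\mu_s$, the mean of $L_t$ given everything through $A_t$ is within $\eta$ of one. For $x\ge1/2$ we have $1/x\le1-(x-1)+2(x-1)^2$. The conditional mean of $1/L_t$ is therefore at most
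$$1+\eta+2(\kappa\delta+\eta)^2\le1+C/\ell.$$
Successive conditioning gives
$$c\le\int L\,d\mu_s\le C,\qquad\int L^{-1}d\mu_s\le C.\tag{6}$$

By (4), the accepted segments are i.i.d. with law
$$\lambda=z^{-1}\,\pi_v^b(A_v\mid S_v)\,L\,\sum_{s'}d_u(s')\mu_{s'},$$
where $z$ is the normalizing constant. The acceptance probability is $z(\kappa+1)^{-\ell}$, and $c\le z\le C$ by (6). The density of $\mu_s$ with respect to $\lambda$ is
$$\varrho=\frac{z\,1\{S_u=s\}}{d_u(s)\,\pi_v^b(A_v\mid S_v)\,L},$$
so $\int\varrho\,d\mu_s\le C$.

Lemma 3 now selects an accepted segment with law $\mu_s$ whose number $J$ has mean at most $C$. The gaps between acceptances are geometric and independent of the accepted segments. Hence the selected trajectory has expected position at most $C(\kappa+1)^\ell$ in its batch. These bounds are uniform in $h$ and $s$. Choose $C_1$ so that $\mathbb EJ\le C_1$ and the expected position is at most $C_1(\kappa+1)^\ell/2$.

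**All blocks.** Draw $s\sim\nu_1$, start with $h$ empty, and make the selection above in the first block. Append the selected observations and actions to $h$. Draw the next $s$ from $P_v(\cdot\mid S_v,A_v)$, and repeat. Each batch is independent of the earlier selections, so the resulting history $H^*$ has exactly the law $\mathbb P^\pi$.

Its child numbers satisfy $\mathbb E[J_1\cdots J_B]\le C_1^B$. By Markov's inequality, their product exceeds $X$ with probability at most $\eta/2$. Some selected position exceeds $n_0$ with probability at most $B\eta/(2T)\le\eta/2$. Outside these two events, $H^*\in\mathcal L$. $\square$

### B.2 Proof of Theorem 1

If $\kappa\delta>1/4$, then $\ell\le16\kappa^2$, so resetting $\ell$ to one changes only the constants. The counts of trajectories and queries follow from Proposition 1.

For accuracy, condition on a successful outcome of Lemma 2 and relabel the states accordingly. Fix $t$, and condition also on everything used at later stages. Then $g_t$ is a fixed function with $|g_t|\le1$. Define
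$$\Delta(\alpha,h,s)=\sum_i\alpha_ig_t(h,s,O_t^i)-\int g_t(h,s,o)\,\mathcal E_t(do\mid s).$$

**Part I: listed histories.** Condition on $\mathcal L_t$. Let $\alpha^s$ be uniform on $\{i:S_t^i=s\}$. Since $d_t(s)\ge c$, this set has at least $cn_1$ elements except with probability $e^{-cn_1}$. By Hoeffding's inequality and (3), the following hold for all $h\in\mathcal L_t$, $s$ and $i$, except with probability $Cn_1(1+|\mathcal L_t|)e^{-cn_1\eta^2}$:
$$|\tilde g_t(h,s,O_t^i)-g_t(h,s,O_t^i)|\le\eta,\qquad|\Delta(\alpha^s,h,s)|\le\eta,$$
$$\Big|\frac1{n_1}\sum_i\Gamma_t(W_{t-1}^i,s)g_t(h,s,O_t^i)-\int g_t(h,s,o)\,\mathcal E_t(do\mid s)\Big|\le\eta.$$
On this event, the sum inside (5) equals $\Delta(\alpha,h,s)+O(\eta)$ for every probability vector $\alpha$. Comparing the minimizer $\hat\alpha^s$ with $\alpha^s$ gives
$$|\Delta(\hat\alpha^s,h,s)|\le C_2\eta\qquad\text{for all }h\in\mathcal L_t.\tag{7}$$

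**Part II: on-policy histories.** Condition instead on the $n_1$ trajectories, which are independent of the lists. Take an $\eta$-net of the simplex in the $\ell^1$ norm, with at most $(3/\eta)^{n_1}$ points. For each net point $\alpha$ and each $s$, let
$$\mathcal B_{\alpha,s}=\{h:|\Delta(\alpha,h,s)|>(C_2+1)\eta\}.$$
If $\mathbb P^\pi(H_{t-1}\in\mathcal B_{\alpha,s})\ge2\eta$, then by Proposition 1 each list supplies a prefix in this set with probability at least $\eta$. So $\mathcal L_t$ meets every such set, except with probability $m(3/\eta)^{n_1}e^{-n_2\eta}$.

Let $\alpha$ be the net point nearest to $\hat\alpha^s$. By (7), $\mathcal L_t$ misses $\mathcal B_{\alpha,s}$, so that set has on-policy probability below $2\eta$. Since $|\Delta|\le2$,
$$\mathbb E^\pi|\Delta(\hat\alpha^s,H_{t-1},s)|\le(C_2+6)\eta\qquad\text{for every }s.\tag{8}$$

We have $\log(n_1(1+|\mathcal L_t|))\le C(T+\log(1/\eta))$ and $T\le1/\eta$. For small $c_0$, the failure probabilities of the two parts therefore sum to at most $\eta$. Thus (8) holds at all stages with probability at least $0.9$.

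**Part III: telescoping.** By (8) and Lemma 2,
$$\begin{aligned}\mathbb E^\pi\hat V_t(H_{t-1},S_t)&=\mathbb E^\pi g_t(H_{t-1},S_t,O_t)+O(\eta)\\&=\mathbb E^\pi\big[T^{-2}r_t(S_t,A_t)\Sigma(H_t)+\hat V_{t+1}(H_t,S_{t+1})\big]+O(\eta).\end{aligned}$$
Summing over $t$ and using (1) gives
$$\sum_s\hat\nu_1(s)\hat V_1(\emptyset,s)=T^{-2}\partial_\theta\mathcal V(\pi_\theta)+O(T\eta).$$
The final rollouts estimate the left side within $\eta$ with probability at least $0.9$. The output error is $O(T^3\eta)\le\epsilon$, and the total failure probability is at most $0.3$. Apart from (1), we used only $|\Sigma|\le T$, so the proof also covers the value. $\square$

## C Proofs for the lower bound

All constants in this appendix are absolute.

### C.1 The POMDPs

Let $\mathcal S=\mathbb Z_5$, represented by $\{0,\dots,4\}$, and let $\mathcal A=\{-1,1\}$. The state $S_1$ is uniform. The state $S_{t+1}$ is uniform on the four states other than $S_t+A_t$. Each $W_t$ is drawn from $e(\cdot\mid S_t)$, and $W_0$ from $e(\cdot\mid S_1)$. We take
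$$e(w\mid s)=\frac{1+1\{w=s\}}6,\qquad\pi^b(a\mid s)=\frac{1-a\delta s/8}2.$$
The rewards are $R_T=A_T$ and $R_t=0$ for $t<T$.

Cut each interval $[w,w+1)$ into $n$ equal *cells*, where $n>N$ will be large. For $1\le t\le T$, let $\sigma_t$ assign a *color* in $\mathbb Z_5$ to each cell. Given $(S_t,W_t)=(s,w)$, draw $O_t$ as follows.

- With probability $1-1/n$, it is uniform on the cells of color $s$ in $[w,w+1)$.
- Otherwise, or if there is no such cell, it is uniform on $[w,w+1)$.

The observations $O_0$ and $O_{T+1}$ are uniform on their unit intervals.

**Assumptions 1 and 2.** Assumption 2 holds because $(1-\delta/2)^{-1}\le1+\delta$. For Assumption 1, it suffices to bound the determinants of the factors in (2) away from zero.

The matrices $E=(I+\mathbf1\mathbf1^\top)/6$ and $P^a=\frac14(\mathbf1\mathbf1^\top-I)\Pi^a$, where $\Pi$ is the cyclic shift, are fixed and invertible. We have $\pi^b\ge1/4$. Induction on $d_{t+1}(s)=\{1-\mathbb P(S_t+A_t=s)\}/4$ gives $1/8\le d_t\le1/4$. Finally, $F_1=E^\top/5$ and
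$$F_{t+1}=\tfrac14(\mathbf1\mathbf1^\top-I)\,G\,\mathrm{diag}(d_t)E^\top,\qquad G=\sum_a\Pi^aD^a.$$
The only permutations of a five-cycle that move every point to a neighbor are the two rotations, and both are even. Hence
$$\det G=\prod_s\pi^b(1\mid s)+\prod_s\pi^b(-1\mid s)\ge2^{-5}.$$

**The conditions of Hong et al.** The baseline $O_0$ is independent of $(O_t,O_{t+1},R_t)$ given $(S_t,A_t,H_{t-1})$.

Since $E$ is invertible, every bounded function of $(S_t,A_t,H_{t-1})$ is the conditional mean of a bounded function of $(W_t,A_t,H_{t-1})$. Their value and gradient bridge equations can thus be solved backward in time, conditionally on $(S_t,A_t,H_{t-1})$. By the preceding independence, the solutions also work conditionally on $(O_0,A_t,H_{t-1})$.

All emission densities are positive. The joint probability matrix of $(S_t,W_0)$ given $(A_t,H_{t-1})$ is therefore a product of $E^\top$, matrices $P^a$ and positive diagonal matrices. It is invertible, which gives completeness.

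### C.2 The policies

Let $x_t$ denote the cell containing $o_t$. Let $\chi$ map finite sequences of cells to $\{-1,1\}$. At each stage $t<T$, the policy plays $\chi(x_1,\dots,x_t)$. Call $x=(x_1,\dots,x_T)$ *consistent* if
$$\sigma_{t+1}(x_{t+1})\ne\sigma_t(x_t)+\chi(x_1,\dots,x_t)\qquad\text{for all }t<T.$$
Sections C.5 and C.6 each specify $\chi$ and a set of *passing* sequences, all of which are consistent. For a sign $\xi$, the last action has law
$$\pi_{\theta,T}(a\mid o_T,h_{T-1})=\frac12+\frac{a\xi\theta}4\,1\{x\text{ passes}\}.$$
The score condition holds, and $\mathcal V(\pi_\theta)=\xi\theta p/2$, where $p$ is the on-policy probability of passing. If $p\ge1/2$, a successful answer to either task has sign $\xi$.

We draw $\xi$ and all colors independently and uniformly. As $n\to\infty$, every color occurs in every unit interval at every stage, with probability tending to one. For such colorings, an on-policy trajectory satisfies
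$$\sigma_t(x_t)=S_t\ \text{ for all }t\le T\qquad\text{with probability at least }1-T/n.\tag{9}$$

### C.3 Reduction to a search problem

Consider the following *ideal experiment*.

1. Generate the finite trajectories $(S^i,W^i,A^i)$ for $i\le N$.
2. At each stage $1\le t\le T$, choose the cells of the $O_t^i$ uniformly without replacement from their unit intervals. Place each observation uniformly in its cell.
3. Give the cell of $O_t^i$ the color $S_t^i$. Color all other cells independently and uniformly.

The remaining variables are generated as before.

Let $n_t(w,s)$ count the cells of color $s$ in $[w,w+1)$ at stage $t$. On every ideal outcome, the likelihood ratio of the real experiment to the ideal one is at least
$$\prod_{i\le N}\prod_{t\le T}\frac{(1-1/n)(n-N)}{5\,n_t(W_t^i,S_t^i)}.$$
For fixed $N$ and $T$, this tends to one in probability as $n\to\infty$. The total variation distance between the two joint laws of coloring and data therefore tends to zero.

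The *null oracle* answers queries as though no sequence passes. A learner's run with the true oracle agrees with its null run until it queries a passing sequence. The null run does not depend on $\xi$. If it queries a passing sequence with probability $\gamma$ in the ideal experiment, then the learner guesses $\xi$ with probability at most $1/2+\gamma/2+o(1)$.

Suppose that $p\ge1/2$ with probability tending to one. For large $n$, a learner that succeeds with probability $2/3$ on every instance must then have
$$\gamma\ge1/5.\tag{10}$$
From now on we study the null run in the ideal experiment, with budget $Q$. Its queries depend only on $\mathcal D$, $\chi$ and the learner's coins. Given $\mathcal D$, these are independent of the colors.

### C.4 The cost of a joint

Given $\mathcal D$, the law of the colors is proportional to
$$\prod_{t,y}\omega_{t,y}(\sigma_t(y))\ \prod_{i\le N}\prod_{t<T}1\{\sigma_{t+1}(x_{t+1}^i)\ne\sigma_t(x_t^i)+A_t^i\},\tag{11}$$
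where $y$ ranges over cells and $x_t^i$ is the cell of $O_t^i$. An unlogged cell has weight $\omega=1$. The cell $x_t^i$ has weight $e(W_t^i\mid s)\pi^b(A_t^i\mid s)$ at color $s$. This is multiplied by $e(W_0^i\mid s)$ if $t=1$, and by $1-e(W_{T+1}^i\mid s+A_T^i)$ if $t=T$. Every weight is positive and varies over $s$ by a factor of at most $8$.

For a sequence $x$, call $t<T$ a *link* if, for some $i$,
$$(x_t,x_{t+1})=(x_t^i,x_{t+1}^i)\qquad\text{and}\qquad A_t^i=\chi(x_1,\dots,x_t).$$
Otherwise call $t$ a *joint*. Logged cells at one stage are distinct, so consecutive links come from the same trajectory.

**Lemma 4.** *Given $\mathcal D$ and $\chi$, a sequence with $k$ joints is consistent with probability at most $e^{-k/4800}$.*

*Proof.* Choose at least $k/3$ joints that are congruent modulo $3$. Condition on all colors except the pairs $(\sigma_t(x_t),\sigma_{t+1}(x_{t+1}))$ at those joints. The constraints in (11) connect only consecutive stages, so these pairs are now independent.

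Fix one pair, and put $a=\chi(x_1,\dots,x_t)$. The conditioned colors exclude at most two values for each of its cells. Since there are five colors, some $s$ is allowed for $x_t$ while $s+a$ is allowed for $x_{t+1}$.

If (11) contains a constraint between these two cells, its logged action is $-a$, because $t$ is a joint. That constraint permits $(s,s+a)$. Hence this pair of colors has conditional probability at least $1/(25\cdot64)$, and it makes $x$ inconsistent. The probability of consistency is at most $(1-1/1600)^{k/3}$. $\square$

### C.5 The terms $\sqrt T$ and $T/\log N$

Use the construction with $\delta=0$, which satisfies Assumption 2 for every $\delta$. Let all consistent sequences pass. By (9), $p\ge1/2$ with probability tending to one. Put
$$\ell=\lceil\log_2(10\,T\min\{N,Q\})\rceil.$$
We choose $\chi$ so that, with probability at least $0.9$, no queried sequence has $\ell$ consecutive links.

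*If $N\le Q$,* take $\chi\equiv1$. A run of $\ell$ links requires $\ell$ consecutive logged actions equal to one. Such a run occurs in $\mathcal D$ with probability at most $NT2^{-\ell}\le0.1$.

*If $N>Q$,* let the values of $\chi$ be independent fair signs. At each query, reveal $\chi$ on all prefixes of the queried cell sequence. Call a prefix $(x_1,\dots,x_t)$ with $t+\ell\le T$ *lucky* if $x_t=x_t^i$ for some $i$ and
$$\chi(x_1,\dots,x_t,x_{t+1}^i,\dots,x_{t+j}^i)=A_{t+j}^i\qquad\text{for }j=0,\dots,\ell-1.$$
When a prefix first appears in a query, $\chi$ has not yet been revealed on it or on any of its extensions. Given the past, it is therefore lucky with probability at most $2^{-\ell}$. At most $QT$ prefixes appear, and every run of $\ell$ links starts at a lucky prefix. The failure probability is at most $QT2^{-\ell}\le0.1$.

A sequence without such a run has at least $\lfloor(T-1)/\ell\rfloor$ joints. Lemma 4 and (10) give
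$$\frac15\le\gamma\le\frac1{10}+Q\exp\Big\{-\frac{\lfloor(T-1)/\ell\rfloor}{4800}\Big\}.$$
Hence $\ell\log(10Q)\ge cT$. We have $\ell\le C\log N$ because $N\ge T$, and also $\ell\le C\{\log(10Q)+\log T\}$. It follows that
$$\log(10Q)\ge c\max\{\sqrt T,\ T/\log N\}.\tag{12}$$

### C.6 The term $\delta^2T$

We may assume that $\delta^2T$ exceeds a large constant, since otherwise (12) already covers this term. Use the given $\delta$, and take $\chi\equiv1$. Let $I$ be the set of even $t$ with $2\le t\le T-1$, so that $|I|\ge T/3$. Define a distribution on states by
$$\beta(s\mid s^-,w,s^+)\ \propto\ e(w\mid s)\,1\{s\ne s^-+1,\ s^+\ne s+1\}.$$
Let $\bar\beta(s^-,w,s^+)$ be its mean, with $s$ read as an integer in $\{0,\dots,4\}$. Writing $w_t$ for the unit interval containing $x_t$, set
$$\Lambda(x)=\sum_{t\in I}\Big\{\sigma_t(x_t)-\bar\beta\big(\sigma_{t-1}(x_{t-1}),w_t,\sigma_{t+1}(x_{t+1})\big)\Big\}.$$
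A sequence passes if it is consistent and $\Lambda(x)\ge-\delta|I|/160$.

**On-policy sequences pass.** Condition on $W_1,\dots,W_T$ and on the states $S_t$ with $t\le T$ and $t\notin I$. The states at stages in $I$ are then independent, with laws $\beta(\cdot\mid S_{t-1},W_t,S_{t+1})$. With colors replaced by states, $\Lambda$ is a sum of independent centered terms, each with range at most $4$. By Hoeffding's inequality, it falls below the threshold with probability at most $e^{-c\delta^2T}\le1/4$. Together with (9), this gives $p\ge1/2$ with probability tending to one.

**Queried sequences fail.** Fix $\mathcal D$ and a sequence $x$ with $k$ joints. If $k>\delta|I|/400$, Lemma 4 bounds its passing probability by $e^{-c\delta T}\le e^{-c\delta^2T}$.

Suppose instead that $k\le\delta|I|/400$. Condition on all colors at stages outside $I$. By (11), the summands of $\Lambda(x)$ are independent. If $t-1$ and $t$ are both links, then $\sigma_t(x_t)$ has law proportional to $\beta(s)(1-\delta s/8)$. Its summand has mean
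$$-\frac\delta8\cdot\frac{\mathrm{Var}_\beta(s)}{1-\delta\bar\beta/8}.$$
The law $\beta$ gives mass at least $1/5$ to each of three distinct integers. Its variance is therefore at least $(1+1+4)/25>1/5$, and the mean above is at most $-\delta/40$.

Each joint affects at most one stage in $I$, and every summand is at most $4$. The conditional mean of $\Lambda(x)$ is thus at most
$$-\frac{\delta|I|}{40}+5k\le-\frac{\delta|I|}{80}.$$
By Hoeffding's inequality, $x$ passes with probability at most $e^{-c\delta^2T}$.

A union bound over the queries gives $\gamma\le Qe^{-c\delta^2T}$. By (10), $\log(5Q)\ge c\delta^2T$. Combining this with (12) and taking $T_0$ large proves Theorem 2. $\square$

## D Proof of Theorem 3

The lower bound is Theorem 2. For the upper bound, apply Theorem 1 with
$$\ell=\max\big\{1,\ \lfloor\min\{\sqrt T,\ c\log N,\ \delta^{-2}\}\rfloor\big\}.$$
If $c$ is small and $N\ge T^C$ for a large $C$, then $N$ trajectories suffice. Since $\ell+\log T\le CT/\ell$, the logarithm of the query count is at most
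$$CT/\ell\le C\big(\sqrt T+T/\log N+\delta^2T\big).$$

For optimization, (1) shows that $\mathcal V(\pi_\theta)$ is $T^2$-Lipschitz in $\theta$. Estimate it within $1/40$ on a grid of spacing $1/(40T^2)$, taking the median of $C\log T$ independent runs at each point. With probability at least $2/3$, all these estimates are accurate. The grid point with the largest estimate then has suboptimality at most $3/40$. Both costs increase only by a polynomial factor in $T$. $\square$
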